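\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_H}
\newcommand{\Load}{\operatorname{Load}}
\newcommand{\Read}{\operatorname{Read}}
\newcommand{\Move}{\operatorname{Move}}

\begin{document}

\title[Finite termination of randomized CGLS]{Finite termination of randomized conjugate gradient least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conjugate gradient least squares (CGLS) method solves a problem with $d$ unknowns in at most $d$ steps. We ask how much of this property survives in the randomized CGLS (RCGLS) method of Zeng, Cai, Han, and Xie, which stores one direction and sees only a $q$-dimensional sketch of each gradient. Under partition sampling with one arbitrary block and two singletons, we prove that RCGLS terminates almost surely on every problem. With four or more blocks, on almost every problem, no order of the blocks terminates. Thus single-coordinate RCGLS is a direct method exactly when $d\le3$. Nevertheless, the unmodified recurrence comes arbitrarily close to a direct method in every dimension. Given any accuracy and any bound on the condition number, we construct data-independent sketches with which it reaches that accuracy in $O(d^2/q)$ steps for $q\ge2$, and in $2^{d-1}$ steps for $q=1$. As an application, one fixed sketching distribution makes RCGLS converge superlinearly on all problems with $d$ unknowns. Without conjugation, any data-independent sketches with $q\le d-3$ need a number of steps at least proportional to the squared condition number.
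\end{abstract}

\maketitle

\section{Introduction}

Consider the linear least-squares problem
\begin{equation}\label{LS}
\min_{x\in\R^d}\ \frac12\|Ax-b\|_2^2,\qquad A\in\R^{n\times d},\ b\in\R^n,
\end{equation}
where $A$ has full column rank, and let $x^*$ be its solution. The conjugate gradient least squares (CGLS) method \cite{HS} is both an iterative and a direct solver. It stores a single search direction, and yet in exact arithmetic it returns $x^*$ within $d$ steps, however ill-conditioned $A$ may be. Each of its steps involves the whole of $A$. Randomized coordinate descent (RCD) \cite{LL} and sketch-and-project methods \cite{GR} work with a few columns at a time, but their step counts grow with the condition number and with the required accuracy.

Zeng, Cai, Han, and Xie \cite{ZCHX} recently combined the two approaches. Their randomized CGLS (RCGLS) method draws a sketch $S_k\in\R^{d\times q}$, makes the sketched gradient $S_kS_k^\top A^\top(b-Ax^k)$ conjugate to the previous direction, and performs an exact line search. They prove linear convergence in expectation, with a bound at least as good as that of the generalized RCD (GRCD) method, in which the conjugation is omitted \cite[Theorem 2.4]{ZCHX}.

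That theorem concerns the iterative side of CGLS. We ask about the direct side: \emph{can RCGLS terminate, and can its step count be bounded in terms of the dimension alone?} One might expect not. Each direction is made conjugate only to its predecessor, and the classical argument that extends conjugacy to all earlier directions requires the sketch to stay fixed.

\subsection{Our contributions}
We obtain the following answers.
\begin{enumerate}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\item For partition sampling, RCGLS terminates almost surely on every problem if there are three blocks, two of them singletons; see Theorem \ref{thm:three}. If there are four or more blocks, of any sizes, then on almost every problem no order of the blocks terminates; see Theorem \ref{thm:four}. This settles the question for single-coordinate sampling, where the threshold is $d=3$.
\item In every dimension, the unmodified RCGLS recurrence admits a step count that depends neither on the accuracy nor on the condition number; see Theorem \ref{thm:main}. The sketches are chosen without looking at the data. The count is $2^{d-1}$ for $q=1$, less than $4d^2$ for $q=2$, and $O(d^2/q)$ for $2\le q\le d$. In the last case the number of sketched gradient entries is $O(d^2)$, as for CGLS.
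\item In the setting of \cite{ZCHX}, where the sketches are independent draws from one distribution, we construct a distribution for which the dependence on accuracy and conditioning is as slow as we please. In particular, RCGLS can converge superlinearly on all problems at once; see Theorem \ref{thm:iid}. Proposition \ref{prop:lower} shows that the last two results are due to the conjugation step.
\end{enumerate}

All results are in exact arithmetic. The sketches in the second and third contributions are nearly degenerate, and the constant in Theorem \ref{thm:iid} is very large. These results describe what the recurrence can achieve, and they are not proposed as practical sampling rules.

\subsection{Related work}

\subsubsection{Conjugate gradients with perturbed directions}
Finite termination is known to be fragile. Crowder and Wolfe \cite{CW} showed that a wrong first direction can reduce the conjugate gradient (CG) method to linear convergence. Powell \cite{Pow} proved that, after such a start, the method either terminates or converges only linearly. RCGLS can be viewed as flexible CG \cite{Not} with one stored direction and the singular preconditioners $S_kS_k^\top$. Knyazev and Lashuk \cite{KL} proved that adversarial variable preconditioners can make flexible CG as slow as steepest descent. Theorem \ref{thm:main} goes in the opposite direction, since it gives low-rank preconditioners that are favorable for all problems.

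\subsubsection{Sketching methods with condition-free step counts}
Finite termination can be restored by keeping all earlier sketches, as in the projected linear systems solver of Brust and Saunders \cite{BS}. See \cite{XLN} for randomized variants, and \cite{SHX} for methods that orthogonalize against a window of earlier directions. With general sketches, the memory needed for termination then grows with $d$. Kovalev et al.\ \cite{KGGR} obtain a rate independent of the conditioning by sampling eigenvectors or conjugate directions, which must be computed from the data. They also show that no choice of probabilities gives such a rate for RCD. We know of no earlier condition-free bound for a sketching method with one stored direction and small data-independent sketches.

\subsubsection{Approximate algebraic algorithms}
In Section \ref{sec:limit} a computation is carried in the higher-order terms of a small parameter. We borrow this idea from algebraic complexity \cite{Bini}. The closest analogue is that branching programs of width two cannot compute every polynomial \cite{AW}, but can approximate every polynomial \cite{BIZ}. We also use the rescaled form of CG from \cite[Section 9]{HS}, whose connection with RCGLS was pointed out in \cite[Remark 3.3]{ZCHX}.

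\subsection{Notations}
We write $H=A^\top A$, $\ip xy=x^\top Hy$, and $\|x\|_H^2=\ip xx$. Two vectors are \emph{conjugate} if $\ip xy=0$. The word \emph{orthogonal} on its own refers to the Euclidean inner product. We let $\Pi(s_1,\dots,s_m)$ be the $H$-orthogonal projection onto the vectors conjugate to $s_1,\dots,s_m$, so that $\Pi(0)=I$. The coordinate vectors are $e_1,\dots,e_d$, and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. For an index set $J$, the matrix $I_{:,J}$ has the columns $e_j$, $j\in J$, and $x_J=I_{:,J}I_{:,J}^\top x\in\R^d$.

\subsection{Organization}
Section \ref{sec:exact} treats exact termination under partition sampling. Section \ref{sec:limit} constructs the sketches with condition-free step counts. Section \ref{sec:iid} applies them to a fixed distribution and compares the outcome with GRCD. Section \ref{sec:end} lists what remains open.

\section{Exact termination under partition sampling}\label{sec:exact}

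In this section the indices $1,\dots,d$ are partitioned into blocks. Each sketch is $I_{:,J}$, where the block $J$ is drawn independently with fixed positive probabilities. We begin with a description of RCGLS that holds for arbitrary sketches.

\subsection{A projection form of RCGLS}
Let $\xi^k=x^*-x^k$, so that $A^\top(b-Ax^k)=H\xi^k$. With $p^{-1}=0$, Algorithm 1 of \cite{ZCHX}, including its convention $0/0=0$, reads
\begin{equation}\label{RCGLS}
z^k=S_kS_k^\top H\xi^k,\qquad p^k=\Pi(p^{k-1})z^k,\qquad \xi^{k+1}=\Pi(p^k)\xi^k .
\end{equation}
Both $\xi^k$ and $p^k$ are conjugate to $p^{k-1}$. Hence
\begin{equation}\label{plane}
\xi^{k+1}=\Pi(p^{k-1},z^k)\xi^k,\qquad \ip{p^k}{\xi^k}=\|S_k^\top H\xi^k\|_2^2 .
\end{equation}
In particular, $\|\xi^k\|_H$ never increases.

We call step $k$ \emph{null} if $S_k^\top H\xi^k=0$. A null step leaves the iterate unchanged and sets $p^k=0$, so it restarts the method. In any other step $p^k\ne0$, and only the lines spanned by $z^k$ and $p^k$ affect later iterates. Thus a non-null step with a one-column sketch $s$ may be computed with $z^k=s$. By \eqref{plane}, if a one-column sketch is used twice in a row, the second step is null.

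Accordingly, to a list of vectors $s_1,\dots,s_N$ we associate
\begin{equation}\label{list}
u_0=0,\qquad u_k=\Pi(u_{k-1})s_k,\qquad T=\Pi(u_N)\cdots\Pi(u_1).
\end{equation}
The list is \emph{regular} for $H$ if $u_1,\dots,u_N\neq0$. This is an open condition on $(H,s_1,\dots,s_N)$, and $T$ is continuous where it holds.

A \emph{chain} is a linearly independent list with $\ip{s_i}{s_j}=0$ whenever $|i-j|\ge2$. For a chain, \eqref{list} is the Gram--Schmidt process, so that
\begin{equation}\label{GS}
u_k=\Pi(s_1,\dots,s_{k-1})s_k,\qquad T=\Pi(s_1,\dots,s_N).
\end{equation}

\subsection{Termination with three blocks}

\begin{thm}\label{thm:three}
Let $d\ge3$, and let the blocks be $V=\{1,\dots,d-2\}$, $\{d-1\}$, and $\{d\}$. For every problem \eqref{LS} and every $x^0$, RCGLS reaches $x^*$ after finitely many steps almost surely.
\end{thm}

The proof moves the gradient along chains, using the following observation.

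\begin{lemma}\label{lem:chain}
Let $u,s_1,\dots,s_N$ be a chain, where $u$ is omitted if it is zero, and suppose that $\ip{s_l}{s_{l+1}}\ne0$ for $1\le l<N$. Let $\xi$ be conjugate to all members of the chain except $s_1$, with $\ip\xi{s_1}\neq0$. Then, for $l<N$, the only member not conjugate to $\xi_l=\Pi(u,s_1,\dots,s_l)\xi$ is $s_{l+1}$.
\end{lemma}

\begin{proof}
The claim holds for $l=0$. If it holds for $l-1$, then $\xi_l=\xi_{l-1}-\alpha\,\Pi(u,s_1,\dots,s_{l-1})s_l$ with $\alpha\ne0$. Therefore $\ip{\xi_l}{s_j}=-\alpha\ip{s_l}{s_j}$ for $j>l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
It suffices to show that, from any state of the method, some sequence of at most $4d$ blocks makes the error zero. Indeed, each window of $4d$ steps then succeeds with a conditional probability bounded away from zero.

For $i\in\{d-1,d\}$, let $\mathcal K_i$ be the Krylov space of the map $x\mapsto(Hx)_V$ generated by $(He_i)_V$. Let $v_1,\dots,v_r$ be its orthonormal Lanczos basis, where $0\le r\le d-2$, and put $v_0=e_i$. Then $v_0,\dots,v_r$ is a chain, in either order, and no two neighbors are conjugate. Moreover $(Hv_l)_V\in\mathcal K_i$ for all $l$.

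Suppose that Lemma \ref{lem:chain} applies to this chain, in one of its two orders, with the current error $\xi$ and the current direction $u$. Suppose also that $(Hu)_V=0$ and $(H\xi)_V\in\mathcal K_i$. Then $(H\xi_l)_V\in\mathcal K_i$, and so
\[
(H\xi_l)_V=\sum_{m=1}^r\ip{\xi_l}{v_m}\,v_m .
\]
When the next member of the chain is a Lanczos vector, the block $V$ therefore produces a nonzero multiple of it. When the next member is $e_i$, the block $\{i\}$ does the same. By \eqref{GS}, RCGLS can thus \emph{traverse} the chain, and its errors are the vectors $\xi_l$. We proceed in four stages, stopping if the error vanishes.

\textbf{Stage 1.} Draw $\{d\}$ twice, which restarts the method, and then draw $V$ exactly $d-1$ times. This is CGLS on the $d-2$ columns indexed by $V$, so the last step is null and $(H\xi)_V=0$. Name the two remaining indices $i,j$ so that $\ip\xi{e_i}\ne0$, and take the chain of $i$.

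\textbf{Stage 2.} If $r\ge1$, traverse $v_0,\dots,v_{r-1}$ and then draw $\{i\}$, which is a null step. If $r=0$, do nothing. The method has now restarted, and $v_r$ is the only member not conjugate to the error.

\textbf{Stage 3.} Traverse $v_r,\dots,v_0$. The last direction is a multiple of $u=\Pi(v_1,\dots,v_r)e_i$. The vector $(Hu)_V$ lies in $\mathcal K_i$ and is orthogonal to $\mathcal K_i$, so it is zero. Likewise $(H\xi)_V=0$. Since also $\ip\xi{e_i}=0$, a nonzero error must satisfy $\ip\xi{e_j}\ne0$.

\textbf{Stage 4.} Because $(Hu)_V=0$, the vector $u$ followed by the chain of $j$ is again a chain. Traverse it. The resulting error is conjugate to $u$, $e_j$, and $\mathcal K_j$, and as before $(H\xi)_V=0$. The vectors $u$, $e_j$, and $e_l$, $l\in V$, span $\R^d$, so the error is zero.

The four stages take at most $d+1+3(d-1)<4d$ steps.
\end{proof}

\begin{remark}
For $d=3$, the last two stages use the coordinates in the pattern $1,2,3,1$. The first direction is then discarded, and the other three are mutually conjugate. More generally, let $H$ be tridiagonal apart from its corner entries. Then $e_1,\dots,e_{d-1}$ is a chain, and so is $u_{d-1},e_d,e_1,\dots,e_{d-2}$. Hence the cyclic coordinate order terminates within $2d-2$ steps, unless a null step intervenes.
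\end{remark}

\subsection{Non-termination with four blocks}

\begin{thm}\label{thm:four}
Fix $n\ge d$, $x^0\in\R^d$, and a partition with at least four blocks. For Lebesgue almost every $(A,b)$, no finite sequence of blocks makes RCGLS reach $x^*$.
\end{thm}

For $d\le2$, a restart followed by at most two non-null coordinate steps solves the problem. Theorems \ref{thm:three} and \ref{thm:four} therefore show that single-coordinate RCGLS terminates on all problems if and only if $d\le3$.

The main work concerns four unknowns. By a \emph{segment} we mean a list $e_{i_1},\dots,e_{i_N}$ with $i_k\ne i_{k-1}$ for all $k\geq2$. A segment is regular for $H=I$, so its map $T$ is a well-defined rational function of $H$.

\begin{lemma}\label{lem:four}
Let $d=4$. A product of the maps $T$ of finitely many segments is never identically zero as a function of $H$.
\end{lemma}

\begin{proof}
Let $H$ have unit diagonal and all other entries equal to $-t$, and let $t\downarrow0$. The implied constants below may depend on the segments.

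We first describe the directions within a segment. Write $u_k=e_{i_k}+\tau_ku_{k-1}$ and $h^k=Hu_k$. Then $\|u_k\|_H^2=h^k_{i_k}$, and for $k\ge2$,
\begin{equation}\label{hrec}
\tau_k=-\frac{h^{k-1}_{i_k}}{h^{k-1}_{i_{k-1}}},\qquad
h^k_{i_{k-1}}=-t-h^{k-1}_{i_k},\qquad
h^k_j=-t+\tau_kh^{k-1}_j\quad(j\ne i_k).
\end{equation}
Call an entry \emph{large} if it equals $-t-\chi t^2+O(t^3)$, and \emph{small} if it equals $\chi t^2+O(t^3)$, for some $\chi\in\{0,1\}$. We claim that each $u_k$ has one of two forms:
\begin{itemize}
\item[(a)] $u_k=e_{i_k}+O(t^2)$, and $h^k_j$ is large for all $j\ne i_k$;
\item[(b)] $u_k=e_{i_k}+te_{i_{k-1}}+O(t^2)$, the entry $h^k_{i_{k-1}}$ is small, and $h^k_j$ is large for $j\ne i_k,i_{k-1}$.
\end{itemize}
In both forms $h^k_{i_k}=1+O(t^2)$, and $u_1$ has form (a). Assume the claim for $k-1$. If $h^{k-1}_{i_k}$ is large, then $\tau_k=t+O(t^2)$ and \eqref{hrec} gives (b). If it is small, then $\tau_k=O(t^2)$ and \eqref{hrec} gives (a).

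Next, call a vector $\xi=\xi(t)$ \emph{balanced} if, for small $t>0$, its entries are positive and
\[
\min_j\xi_j\ge(1-O(t))\,t\max_j\xi_j .
\]
The all-ones vector is balanced. We apply the projections to it one at a time and show that it stays balanced, which proves the lemma.

Consider one projection $\xi'=\xi-\alpha u_k$, and put $i=i_k$. Since $\xi$ is conjugate to $u_{k-1}$, we have $\alpha=(H\xi)_i/h^k_i$ and $(H\xi')_i=0$. As $|(H\xi)_i|\le\max_j\xi_j$ for small $t$,
\begin{equation}\label{alpha}
t|\alpha|\le(1+O(t))\min_j\xi_j .
\end{equation}

\textbf{Case 1.} Let $u_k$ have form (a). By \eqref{alpha}, $\xi'_j=(1+O(t))\xi_j$ for $j\ne i$. The remaining entry is $\xi_i'=t\sum_{j\ne i}\xi_j'$. Hence $\xi'$ is balanced.

\textbf{Case 2.} Let $u_k$ have form (b), and put $i'=i_{k-1}$. Denote the other two indices by $j,l$, with $\xi_j\ge\xi_l$. By \eqref{alpha}, these two entries change only by factors $1+O(t)$. The preceding projection gave $(H\xi)_{i'}=0$, so
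\[
|(H\xi')_{i'}|=|\alpha h^k_{i'}|\le(1+O(t))\,t\xi_l .
\]
The entries $\xi_i'$ and $\xi'_{i'}$ solve
\[
\xi'_i-t\xi'_{i'}=t(\xi_j'+\xi_l'),\qquad
\xi'_{i'}-t\xi'_i=t(\xi_j'+\xi_l')+(H\xi')_{i'} .
\]
To leading order, the last term can cancel the contribution of $l$, but the contribution of $j$ survives. Thus both right-hand sides lie between $(1-O(t))t\xi_j$ and $4t\xi_j$. Consequently $\xi'_i$ and $\xi'_{i'}$ lie between $(1-O(t))t\xi_j$ and $5t\xi_j$, and $\xi'$ is balanced.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
There are countably many finite sequences of blocks, so we may fix one, of length $N$. Run \eqref{RCGLS} with the entries of $(H,\xi^0)$ as indeterminates, declaring a step null if its sketched gradient vanishes identically. Outside a proper algebraic set $\mathcal E$ of data, the actual run agrees with this symbolic run. The rational map $(A,b)\mapsto(H,\xi^0)$ takes every value with $H$ positive definite. It therefore suffices to show that the rational function $\xi^N$ is not identically zero.

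Renumber the indices so that $1,2,3,4$ lie in different blocks. Call a vector \emph{active} if it is supported on these indices, and \emph{inactive} if it vanishes on them. Split the data accordingly, and introduce a parameter $\theta$:
\[
H(\theta)=\begin{bmatrix}H_0&\theta C\\ \theta C^\top&H_1\end{bmatrix},\qquad
\xi^0(\theta)=\begin{bmatrix}\zeta_0\\ \theta\zeta_1\end{bmatrix}.
\]
We choose these data so that
\begin{itemize}
\item[(i)] $(H(1),\xi^0(1))\notin\mathcal E$;
\item[(ii)] no product of segment maps for $H_0$ annihilates $\zeta_0$;
\item[(iii)] every list of at most $N$ unit vectors with orthogonal neighbors is regular for $H(0)$.
\end{itemize}
The lists in (iii) form a compact set and are regular for $I$, so (iii) holds whenever $H(0)$ is close to $I$. Almost every such choice satisfies (i) and, by Lemma \ref{lem:four}, also (ii). By (i), the run agrees with the symbolic one for all small $\theta\neq0$.

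The matrix $\operatorname{diag}(I_4,-I_{d-4})$ commutes with every $S_kS_k^\top$ and transforms the data at $\theta$ into the data at $-\theta$. So the active part of $z^k(\theta)$ is an even rational function, and the inactive part is odd. For a non-null step, let $\hat z^k$ be the leading Laurent coefficient of $z^k(\theta)$ at $\theta=0$. By parity, $\hat z^k$ is either active or inactive. If it is active, it is a multiple of a coordinate vector, because a block contains at most one active index.

The vectors $z^k$ and $z^{k+1}$ are always orthogonal. This is clear for different blocks, and for equal blocks $(z^k)^\top z^{k+1}=\ip{z^k}{\xi^{k+1}}=0$. Hence, between null steps, the vectors $\hat z^k$ form lists with orthogonal neighbors, which are regular by (iii). By continuity, $\xi^N(\theta)$ converges to the product of the maps of these lists for $H(0)$, applied to $(\zeta_0,0)$.

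For $H(0)$, active and inactive vectors are conjugate. An inactive member of a list thus leaves an active error unchanged, and the next active member starts the recursion afresh. Up to scaling, the maximal active stretches are segments. The limit of $\xi^N(\theta)$ is therefore nonzero by (ii).
\end{proof}

\section{A step count independent of accuracy and conditioning}\label{sec:limit}

Theorem \ref{thm:four} suggests that termination is a phenomenon of very few blocks. The picture changes if we allow other sketches, whose distribution may vary from step to step, and ask for an arbitrarily small error in place of a zero error.

\begin{thm}\label{thm:main}
Let $d\ge3$, and define
\[
N=2^{d-1}\quad\text{if } q=1,\qquad
N=4(d-2)\left(\left\lceil\frac{d-2}{q-1}\right\rceil+2\right)+1\quad\text{if } 2\le q\le d .
\]
For every $\kappa\ge1$ and $\varepsilon>0$ there are random sketches $S_0,\dots,S_{N-1}\in\R^{d\times q}$, whose joint distribution depends only on $d,q,\kappa,\varepsilon$, such that RCGLS satisfies
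\[
\E\big[\|x^N-x^*\|_H^2\big]\le\varepsilon^2\|x^0-x^*\|_H^2
\]
for every $A$ with $\kappa(A)\le\kappa$, every $b$, and every $x^0$.
\end{thm}

We give one construction for $q=1$ and another for $q\geq2$, and finish the proof in Subsection \ref{sec:proof}. The iterates do not change when $H$ is multiplied by a positive number. We may therefore restrict attention to the compact set $\mathcal H_d=\{H: I\preceq H\preceq\kappa^2I\}$.

\subsection{Sketches with one column}
Here the idea is that two steps with nearly parallel sketches reproduce one step on a Schur complement.

\begin{prop}\label{prop:one}
Let $d\ge1$, $N=2^{d-1}$, $\kappa\geq1$, and $\varepsilon>0$. There are balls $U_0,\dots,U_{N-1}\subset\R^d$ with the following property. If the $S_k$ are independent and uniformly distributed on $U_k$, then for each $H\in\mathcal H_d$ and each $\xi^0$ we have $\|\xi^N\|_H\le\varepsilon\|\xi^0\|_H$ almost surely.
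\end{prop}

\begin{proof}
We show by induction on $d$ that some list of length $2^{d-1}$ is regular and satisfies $\|T\|_H<\varepsilon$ for all $H\in\mathcal H_d$. For $d=1$, take the list $e_1$.

Let $s_1,\dots,s_m$ be such a list in dimension $d-1$, and pad its members with a zero. Let $\bar H$ be the Schur complement of the last diagonal entry of $H\in\mathcal H_d$. Its inverse is a principal submatrix of $H^{-1}$, so $\bar H\in\mathcal H_{d-1}$. The map $\Pi(e_d)$ is an isometry from $\R^{d-1}$, with the $\bar H$-inner product, onto the space of vectors conjugate to $e_d$. Put $a_k=e_d+\eta(s_1+\dots+s_k)$, and consider the list
\begin{equation}\label{double}
a_1,\,a_0,\ \ a_2,\,a_1,\ \ a_3,\,a_2,\ \ \dots,\ \ a_m,\,a_{m-1}.
\end{equation}

Define $y_0=0$ and $y_k=\Pi(y_{k-1},a_k)s_k$. At $\eta=0$, the vectors $y_1,\dots,y_m$ are the images under the isometry of the directions \eqref{list} of $s_1,\dots,s_m$. They are nonzero and conjugate to $e_d$. By induction on $k$ and compactness, the vectors $\Pi(y_{k-1})a_k$ and $y_k$ are nonzero and continuous in $(H,\eta)$ on $\mathcal H_d\times[-\eta_0,\eta_0]$, for some $\eta_0>0$.

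For $0<\eta\le\eta_0$, we claim that the directions of \eqref{double} are
\[
u_{2k-1}=\Pi(y_{k-1})a_k,\qquad u_{2k}=-\eta y_k .
\]
The first formula follows from the second for $k-1$. Since $a_{k-1}$ is conjugate to $y_{k-1}$, we then get
\[
u_{2k}=\Pi(u_{2k-1})\Pi(y_{k-1})a_{k-1}=\Pi(y_{k-1},a_k)(a_k-\eta s_k)=-\eta y_k .
\]
Thus \eqref{double} is regular. As $\eta\to0$, its map converges uniformly on $\mathcal H_d$ to
\[
\Pi(y_m)\Pi(e_d)\cdots\Pi(y_1)\Pi(e_d)\big|_{\eta=0}.
\]
This is $\Pi(e_d)$ followed by an isometric copy of the map of $s_1,\dots,s_m$, so its norm is less than $\varepsilon$. A sufficiently small $\eta>0$ completes the induction.

By compactness, both properties persist when the members of the list vary in small balls. Almost surely no null step occurs while the error is nonzero. Hence either $\xi^N=0$ or $\xi^N=T\xi^0$.
\end{proof}

\subsection{Sketches with two or more columns}
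With a second column, the line spanned by $z^k$ depends on the gradient. We use this to run CG on the last $d-2$ unknowns, while the first two serve as workspace. The CG direction is assembled block by block as a perturbation of order $\eta$ of the stored direction. The normalization it needs is held in the second gradient entry, which is also of order $\eta$.

The schedule is built from the following pairs of consecutive sketches, where $J\subseteq\{3,\dots,d\}$ and $\alpha,\beta>0$:
\[
\begin{array}{lll}
\Load(J,\alpha,\beta):&\quad[\,e_2,\ \eta\sqrt{\alpha}\,I_{:,J}\,],&\quad[\,e_2,\ \eta\sqrt{\alpha\beta}\,I_{:,J}\,];\\[1mm]
\Read(\lambda_1,\lambda_2):&\quad e_2+\lambda_1e_1,&\quad e_2+\lambda_2e_1;\\[1mm]
\Move:&\quad e_1,&\quad e_1+\eta^3e_2 .
\end{array}
\]
Sketches with fewer than $q$ columns are padded with zero columns. Algorithm \ref{alg} does not access $A$ or $b$. It emits $3+(d-2)(4L+6)+2(d-3)=N$ sketches.

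\begin{algorithm}[htpb]
\caption{A sketch schedule for $q\ge2$}\label{alg}
\noindent\textbf{Input:} $\omega,\eta>0$, and a partition of $\{3,\dots,d\}$ into $L=\lceil\frac{d-2}{q-1}\rceil$ sets $J_1,\dots,J_L$ of size at most $q-1$.
\begin{enumerate}
\item[1:] Emit the three sketches $e_1$, $e_2$, and $e_2+\eta\omega^2e_3$. Set $j=0$.
\item[2:] Emit $\Load(J_l,\omega^3,1)$ for $l=1,\dots,L$.
\item[3:] Emit $\Read(0,\omega)$.
\item[4:] Emit $\Load(J_l,\omega^2,1)$ for $l=1,\dots,L$.
\item[5:] Emit $\Read(\omega^{-1}-1,\omega^{-1})$.
\item[6:] Emit $\Move$.
\item[7:] If $j=d-3$, stop. Otherwise emit $\Load(J_1,\omega,\omega^3)$, increase $j$ by one, and go to Step 2.
\end{enumerate}
\noindent\textbf{Output:} The sketches $S_0,\dots,S_{N-1}$.
\end{algorithm}

\begin{prop}\label{prop:two}
For all $(H,\xi^0)$ outside a proper algebraic set, RCGLS with the sketches of Algorithm \ref{alg} satisfies $\lim_{\omega\to0}\lim_{\eta\to0}\xi^N=0$.
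\end{prop}

For the proof, put
\[
c=H_{12}/H_{11},\qquad f=e_2-ce_1,\qquad \bar x=\Pi(e_1,e_2)x,\qquad W=\{\bar x:x\in\R^d\},
\]
and assume $c\ne0$. The vectors $e_1$ and $f$ and the space $W$ are mutually conjugate.

Fix the data and all parameters except $\eta$. We say that RCGLS is in the \emph{state} $(w,y,\gamma,\delta)\in W\times W\times\R\times\R$ at a given step if the following holds. The last direction has a multiple $u$ with $\ip{u-e_1}{e_1}=0$, and this multiple and the current error $\xi$ satisfy, as $\eta\to0$,
\begin{equation}\label{state}
\bar\xi\to w,\qquad \eta^{-1}\bar u\to y,\qquad \eta^{-1}\ip\xi{e_2}\to\gamma,\qquad\eta^{-2}\ip uf\to\delta .
\end{equation}
For a state we write $g=Hw$ and $\sigma=\ip yw$. The error is bounded and conjugate to $u$. Hence \eqref{state} implies
\begin{equation}\label{first}
\eta^{-1}\ip\xi{e_1}\to-\sigma,\qquad \xi\to w .
\end{equation}

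\begin{lemma}\label{lem:ops}
Each of the three pairs of sketches leads from a state to a state, as follows. Components that are not displayed are unchanged.
\begin{itemize}
\item[(a)] If $\gamma\ne0$ and $g_J\ne0$, then $\Load(J,\alpha,\beta)$ gives
\[
y^+=y-\frac1c\Big(\frac\alpha\gamma+\frac{\beta\gamma}{\|g_J\|_2^2}\Big)\overline{g_J},\qquad
\gamma^+=\beta\gamma,\qquad
\delta^+=\delta+\ip{\tfrac\alpha\gamma\,\overline{g_J}-cy}{y-y^+}.
\]
\item[(b)] If $\gamma\ne\lambda_1\sigma$, $(\lambda_1-\lambda_2)\sigma\ne0$, and $c+\lambda_2\ne0$, then $\Read(\lambda_1,\lambda_2)$ gives
\[
y^+=\rho y,\qquad\gamma^+=\lambda_2\rho\sigma,\qquad\delta^+=\delta-\rho(\lambda_2-\lambda_1)\|y\|_H^2,
\qquad\text{where }\rho=\frac{c+\lambda_1}{c+\lambda_2}.
\]
\item[(c)] If $\sigma\ne0$ and the number $\gamma^+$ below is nonzero, then $\Move$ gives
\[
w^+=\Pi(y)w,\qquad\gamma^+=\gamma+c\sigma-\frac{\sigma\delta}{\|y\|_H^2}.
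\]
\end{itemize}
\end{lemma}

\begin{proof}
We begin with a computation common to (a) and (b). Suppose that two consecutive sketched gradients are nonzero multiples of
\[
z_i=e_2+\lambda_ie_1+\eta(a_i+o(1)),\qquad i=1,2 .
\]
Put $c_i=c+\lambda_i$, so that $z_i\to f+c_ie_1$, and assume $c_2\neq0$. The first new direction is $u'=z_1-(c_1+o(1))u$. Hence
\[
u'\to f,\qquad \eta^{-1}\overline{u'}\to y':=\bar a_1-c_1y .
\]
Since $\ip\xi{u'}=\ip\xi{z_1}=O(\eta)$, the new error $\xi'$ still tends to $w$. It is conjugate to $u$ and to $z_1$, which gives
\begin{equation}\label{middle}
\eta^{-1}\ip{\xi'}{e_1}\to-\sigma,\qquad\eta^{-1}\ip{\xi'}{e_2}\to\gamma':=\lambda_1\sigma-a_1^\top g .
\end{equation}
The second direction is $z_2-(1+o(1))u'\to c_2e_1$. Let $u^+$ be its normalized multiple. The second step again has length $O(\eta)$, so $w$ is unchanged. The final error is conjugate to $u^+$ and to $z_2$. Therefore
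\begin{equation}\label{general}
y^+=\frac{\bar a_2-y'}{c_2}=\frac{c_1y+\bar a_2-\bar a_1}{c_2},\qquad
\gamma^+=\lambda_2\ip{y^+}w-a_2^\top g .
\end{equation}
The difference $u^+-u$ is conjugate to both $e_1$ and $u'$. Expanding $\ip{u^+-u}{u'}=0$ along $f$ and $W$, and dividing by $\eta^2$, we obtain
\begin{equation}\label{delta}
\delta^+=\delta+\ip{y'}{y-y^+}.
\end{equation}

(a) The first sketched gradient is $\ip\xi{e_2}e_2+\eta^2\alpha(H\xi)_J$, so $\lambda_1=0$ and $a_1=\alpha g_J/\gamma$. By \eqref{middle}, $\gamma'=-\alpha\|g_J\|_2^2/\gamma\ne0$. In the same way, $\lambda_2=0$ and
\[
a_2=\alpha\beta g_J/\gamma'=-\beta\gamma g_J/\|g_J\|_2^2 .
\]
Now apply \eqref{general} and \eqref{delta}.

(b) By \eqref{first} and \eqref{middle}, the two values of $S^\top H\xi$ are $\eta(\gamma-\lambda_1\sigma+o(1))$ and $\eta((\lambda_1-\lambda_2)\sigma+o(1))$. Neither step is null for small $\eta$. Apply \eqref{general} and \eqref{delta} with $a_1=a_2=0$.

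(c) Write $u=e_1+\eta v$. Then $v$ is conjugate to $e_1$, $v\to y\neq0$, and $\eta^{-1}\ip vf\to\delta$. The first step is not null, by \eqref{first}. By \eqref{plane} it gives $\xi'=\Pi(e_1,v)\xi\to\Pi(y)w$. Moreover $\ip{\xi'}{e_1}=0$, and so
\[
\ip{\xi'}{e_2}=\ip{\xi'}f=\ip\xi f-\frac{\ip\xi v\ip vf}{\|v\|_H^2}=\eta(\gamma^++o(1)).
\]
In the second step $S^\top H\xi'=\eta^4(\gamma^++o(1))$, so this step is not null either. With $u'=\Pi(u)e_1$, its direction is
\[
\Pi(u')(e_1+\eta^3e_2)=\frac{\ip{e_1}u}{\|u\|_H^2}\,u+O(\eta^3).
\]
Thus $u^+=u+O(\eta^3)$, which leaves $y$ and $\delta$ unchanged. The error moves only by $O(\eta^4)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Put $w^0=\overline{\xi^0}$ and $v^{-1}=0$, and define
\begin{equation}\label{CG}
g^j=Hw^j,\qquad v^j=v^{j-1}+\frac{\overline{g^j}}{\|g^j\|_2^2},\qquad w^{j+1}=\Pi(v^j)w^j .
\end{equation}
In the last $d-2$ coordinates, this is CG for the Schur complement of the leading $2\times2$ block of $H$, with each direction divided by $\|g^j\|_2^2$ \cite[Section 9]{HS}. Note that $\ip{v^j}{w^j}=1$.

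We assume that $c\ne0$, that the first two steps of RCGLS are not null, and that $g^j_i\ne0$ for $3\le i\le d$ and $0\le j\le d-3$. The finite termination of CG then gives $w^{d-2}=0$.

These assumptions require finitely many rational functions of the data to be nonzero, and they can be met. Indeed, let $H$ be block diagonal, with a nondiagonal leading $2\times2$ block and trailing block $QBQ^\top$. Here $B$ is positive definite, tridiagonal and irreducible, and $Q$ is orthogonal with no zero entry. If the trailing part of $g^0$ is the first column of $Q$, then those of the $g^j$ are nonzero multiples of the successive columns. The first two entries of $\xi^0$ can be chosen so that the first two steps are not null. So the assumptions hold outside a proper algebraic set.

The first two sketches produce the error $w^0$ and the direction $f$. The third step is not null and has length $O(\eta)$. Its direction is $(c+O(\eta))e_1+\eta\omega^2\bar e_3$, and the new error is conjugate to $e_2+\eta\omega^2e_3$. Hence Step 1 ends in the state $(w^0,\omega^2\bar e_3/c,\omega^2\ell,0)$, where $\ell=-g_3^0\ne0$.

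From now on we regard states as functions of $\omega\to0$. We claim that round $j$ begins in a state with
\begin{equation}\label{inv}
w=w^j+O(\omega),\quad y=\ell v^{j-1}+O(\omega),\quad\gamma=\omega^2\ell+O(\omega^3),\quad\sigma=O(\omega^2),\quad\delta=O(1).
\end{equation}
This holds for $j=0$. Assume it for $j$, and apply Lemma \ref{lem:ops} to Steps 2--7. For small $\omega$, the hypotheses of the lemma follow from $g^j_{J_l}\ne0$ and the nonzero leading terms below. The number $\delta$ stays bounded, because $y$, $\alpha/\gamma$, $\rho$, and $\lambda_2-\lambda_1$ are bounded in every application.

\textbf{Step 2} keeps $\gamma$ and adds $-\omega\overline{g^j}/(c\ell)+O(\omega^2)$ to $y$. It therefore makes
\[
\sigma=-\frac{\omega\|g^j\|_2^2}{c\ell}+O(\omega^2).
\]

\textbf{Step 3} has $\rho=1+O(\omega)$. It changes $y$ by $O(\omega)$ and makes
\[
\gamma=-\frac{\omega^2\|g^j\|_2^2}{c\ell}+O(\omega^3).
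\]

\textbf{Step 4} keeps $\gamma$ and adds $\ell\,\overline{g^j}/\|g^j\|_2^2+O(\omega)$ to $y$. Now $y=\ell v^j+O(\omega)$ and $\sigma=\ell+O(\omega)$.

\textbf{Step 5} has $\rho=1+O(\omega)$. It changes $y$ by $O(\omega)$ and makes $\gamma=\ell/\omega+O(1)$.

\textbf{Step 6} gives $w=w^{j+1}+O(\omega)$ and $\sigma=0$. It changes $\gamma$ by $O(1)$.

\textbf{Step 7}, if $j<d-3$, changes $y$ by $O(\omega^2)$ and multiplies $\gamma$ by $\omega^3$. This proves \eqref{inv} for $j+1$.

After Step 6 of the last round, \eqref{first} gives $\lim_{\eta\to0}\xi^N=w^{d-2}+O(\omega)=O(\omega)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The case $q=1$ follows from Proposition \ref{prop:one}. For $q\ge2$, a random change of basis removes the exceptional set and makes the convergence uniform.

\begin{proof}[Proof of Theorem \ref{thm:main} for $q\ge2$]
For an invertible $d\times d$ matrix $X$, let $F_{\omega,\eta}(X)\in[0,1]$ be the squared relative error after the $N$ sketches of Algorithm \ref{alg}, applied to the data $(X^\top X,X^{-1}e_1)$. Every pair $(H,\xi^0)$ with $\|\xi^0\|_H=1$ has this form, and the assumptions in the proof of Proposition \ref{prop:two} are invariant under scaling of $\xi^0$. Hence $\lim_{\omega\to0}\lim_{\eta\to0}F_{\omega,\eta}(X)=0$ for almost every $X$.

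Let $G$ be a $d\times d$ matrix with independent standard Gaussian entries. Applying the reverse Fatou lemma twice, we can choose first $\omega$ and then $\eta$ so that
\[
\E[F_{\omega,\eta}(\kappa G)]\le\kappa^{-d^2}\varepsilon^2 .
\]
We use the sketches of Algorithm \ref{alg}, all multiplied on the left by $G$.

Let $H\in\mathcal H_d$ and, without loss of generality, $\|\xi^0\|_H=1$. Write $H=R^\top R$ with $R$ square and $R\xi^0=e_1$. The substitution $\xi=G\tilde\xi$ in \eqref{RCGLS} turns the run into one with the original sketches and the data $(G^\top HG,G^{-1}\xi^0)$. Its squared relative error is $F_{\omega,\eta}(RG)$. The columns of $RG$ are independent Gaussian vectors with covariance $RR^\top$, and $I\preceq RR^\top\preceq\kappa^2I$. The density of $RG$ is therefore at most $\kappa^{d^2}$ times that of $\kappa G$, and so $\E[F_{\omega,\eta}(RG)]\le\varepsilon^2$.
\end{proof}

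\begin{remark}
Each sketch of Algorithm \ref{alg} involves at most $q$ columns of $A$. The whole run thus takes $O(nd^2)$ arithmetic operations, as do $d$ steps of CGLS on a dense matrix. The same count holds for the randomized schedule if $AG$ is formed once.
\end{remark}

\section{Application to a fixed sketching distribution}\label{sec:iid}

We now return to independent draws from a single distribution $\mathcal D$. The hypothesis imposed on $\mathcal D$ in \cite{ZCHX} is that $\E[SS^\top]$ is positive definite. Within this class, no unbounded function of the conditioning and the accuracy is a lower bound for the step count of RCGLS up to a factor depending on $d$.

\begin{thm}\label{thm:iid}
Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Put $N=2^{d-1}$ and $C_d=4(N+2)(4N)^N$. There is a distribution $\mathcal D$ on the unit vectors of $\R^d$, with $\E[SS^\top]$ positive definite, such that RCGLS satisfies
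\[
\operatorname{Prob}\big(\|x^k-x^*\|_H>\varepsilon\|x^0-x^*\|_H\big)\le\exp\left(1-\frac{k}{C_d\,\varphi(\kappa(A)/\varepsilon)}\right)
\]
for every problem \eqref{LS}, every $x^0$, every $k$, and every $\varepsilon\in(0,1)$. In particular, for a suitable $\mathcal D$ we have $\|x^k-x^*\|_H^{1/k}\to0$ almost surely on every problem.
\end{thm}

\begin{proof}
Choose $1=R_0<R_1<\cdots$, tending to infinity, with $\varphi(R_j)\ge2^{jN}$. For $j\ge1$, let $U_{j,0},\dots,U_{j,N-1}$ be the balls of Proposition \ref{prop:one} for the condition bound $R_j$ and the accuracy $1/R_j$. Let $\mathcal D$ return $e_1$ with probability $1/2$. For each pair $(j,l)$, let it return a normalized uniform point of $U_{j,l}$ with probability $2^{-j-1}/N$. This distribution is not supported on a hyperplane, so $\E[SS^\top]$ is positive definite.

Put $R=\kappa(A)/\varepsilon$, and choose $j$ with $R_{j-1}<R\le R_j$. Call a window of $N+2$ draws \emph{good} if it consists of $e_1$, $e_1$, and then draws from $U_{j,0},\dots,U_{j,N-1}$ in this order. The first two draws of a good window restart the method, and the others reduce the error by at least the factor $1/R_j\le\varepsilon$ almost surely. No step increases the error. Disjoint windows are good independently, each with probability
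\[
P=\frac1{4(2^{j+1}N)^N}=\frac{1}{4(4N)^N2^{(j-1)N}}\ge\frac1{4(4N)^N\varphi(R)} .
\]
The failure probability is thus at most $\exp(-P\lfloor k/(N+2)\rfloor)$, which gives the bound.

For the last assertion, take $\varphi(R)=\log\log(R+e^e)$ and $\varepsilon=e^{-k^2}$. The resulting probabilities are summable in $k$, and the Borel--Cantelli lemma applies.
\end{proof}

The next result shows that nothing comparable is possible without the stored direction. It covers GRCD, and also exact minimization over each sketched subspace. It is in the spirit of the lower bound for RCD in \cite[Theorem 7]{KGGR}.

\begin{prop}\label{prop:lower}
Let $q\le d-3$ and $\kappa\ge1$, and let $S_0,S_1,\ldots\in\R^{d\times q}$ have any joint distribution that does not depend on the data. Consider a method whose $j$-th step is an exact line search along some vector in $\operatorname{Range}(S_j)$. If $k\le(d-q-2)\kappa^2/(4q)$, then there are a problem with $\kappa(A)=\kappa$ and a point $x^0\neq x^*$ such that
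\[
\E\big[\|x^k-x^*\|_H\big]\ge\tfrac12\|x^0-x^*\|_H .
\]
\end{prop}

\begin{proof}
Let $v$ be uniformly distributed on the unit sphere, independently of the sketches. Take $H=I-(1-\kappa^{-2})vv^\top$ and $\xi^0=v$, so that $\|\xi^0\|_H=1/\kappa$. Let $\Delta_j$ be the $j$-th step and $P_j$ the orthogonal projection onto $\operatorname{Range}(S_j)$. Since $\|\Delta_j\|_H^2\ge\|\Delta_j\|_2^2-(v^\top\Delta_j)^2$, we have
\[
(v^\top\Delta_j)^2\le\theta_j\|\Delta_j\|_H^2,\qquad\text{where }\theta_j=\frac{\|P_jv\|_2^2}{1-\|P_jv\|_2^2}.
\]
Given the sketches, $\theta_j$ is a ratio of independent chi-squared variables, and $\E[\theta_j]\le q/(d-q-2)$. Exact line searches give $\sum_j\|\Delta_j\|_H^2\le\kappa^{-2}$. By the Cauchy--Schwarz inequality,
\[
\frac{\|\xi^k\|_H}{\|\xi^0\|_H}\ge v^\top\xi^k\ge1-\frac1\kappa\Big(\sum_{j<k}\theta_j\Big)^{1/2}.
\]
The right-hand side has expectation at least $1/2$, so some fixed $v$ has the required property.
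\end{proof}

\section{Concluding remarks}\label{sec:end}

RCGLS retains the direct character of CGLS in two senses. Exact termination holds for one block and two singletons, and fails for four or more blocks. Termination to arbitrary accuracy, in a number of steps that depends only on $d$ and $q$, is possible in every dimension and for every sketch size.

Several questions are not settled here. We do not know whether some data-independent sketches of bounded size give exact termination for all $d$. Theorem \ref{thm:four} does not cover overlapping blocks, and we have not treated partitions into two or three blocks of which at least two are not singletons. We also do not know whether the count $2^{d-1}$ for one-column sketches can be reduced to a polynomial, or whether the order $d^2/q$ is optimal for $q\ge2$.

\end{document}
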